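\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\sbs}{\subseteq}
\newcommand{\lto}{\rightarrow}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\vd}{\vdash}
\newcommand{\ev}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\notev}{\mathrel{|\mkern-3mu{\nsim}}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\need}{\mathrm{need}}
\newcommand{\give}{\mathrm{give}}
\newcommand{\ver}{\mathrm{ver}}
\newcommand{\fal}{\mathrm{fal}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newenvironment{pf}{\noindent{\it Proof.}}{\nobreak\hfill$\Box$\par\medbreak}

\title{The Cost of Preference via Entrenchment}
\author{Claude}
\date{Autonomous unpublished manuscript}

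\begin{document}
\maketitle

\begin{abstract}
Partial entrenchments and system {\bf P} describe the same inference relations. We compare the numbers of generators they require over finite propositional languages. In the worst case, the maxiconsistent inference of $m$ entrenchment constraints takes $2^{2^{\Theta(m)}}$ conditionals to axiomatize, while $m$ conditionals take exactly $2^m-1$ constraints, even with a free choice of the representing entrenchment. If new variables are allowed, these numbers become $2^{\Theta(m)}$ and $\Theta(m^2)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A preference is seldom given in full. We write down a few statements and leave the rest to logic. Two frameworks may therefore describe the same patterns of reasoning and still differ widely in how much has to be written down. A representation theorem tells us that we can pass from one framework to the other. It does not tell us whether a short description will stay short.

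There are two well-known ways of describing nonmonotonic inference. The first is to list conditionals $\ga\ev\gb$ and close them under the system {\bf P} of Kraus, Lehmann and Magidor (\cite{KLM90},\cite{LM92}). The second is to order sentences by entrenchment. G\"ardenfors and Makinson (\cite{GM94}) did this with total preorders, which yield only rational inference relations. Georgatos (\cite{G99}) gave up totality. He defined a sceptical inference, called {\em maxiconsistent}, on the resulting {\em partial entrenchments}, and proved that the relations so obtained are exactly those satisfying {\bf P}.

Many partial entrenchments may have the same inference. Georgatos showed that exactly one of them satisfies a further rule, Weak Disjunction, and that this one is tied to the inference by
\begin{equation}\label{eq:translation}
\begin{array}{rcl}
\ga\ev\gb & \hbox{iff} & \neg\ga\lor\neg\gb\leq\neg\ga,\\
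\ga\leq\gb & \hbox{iff} & \neg\ga\lor\neg\gb\ev\neg\ga.
\end{array}
\end{equation}
Here one statement is traded for one statement. It is natural to hope for a stronger theorem in which a few generators are traded for a few generators, perhaps after a better choice of entrenchment.

Our aim is to show that no such theorem holds in either direction, and to find what holds instead. Table~\ref{table:bounds} gives the worst-case number of generators of a translation over finite propositional languages. We count statements and put no limit on their length, which makes the lower bounds stronger. No assumption from complexity theory is used.

\begin{table}[!t]
\caption{Worst-case number of generators after translation ($m\geq 6$)}
\label{table:bounds}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|ll|c|c|}
\hline
 & & same variables & new variables allowed\\
\hline
$m$ constraints & at least & $2^{3^{\lfloor m/3\rfloor-1}}$ & $3^{\lfloor m/3\rfloor-1}$\\
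into conditionals & at most & $(m+1)^{2^m}$ & $m2^{m-1}+1$\\
\hline
$m$ conditionals & at least & $2^m-1$ & $m(m-1)/6$\\
into constraints & at most & $2^m-1$ & $m^2+1$\\
\hline
\end{tabular}
\end{center}
\end{table}

The doubly exponential bound does not come from long sentences. Every preferential relation on $n$ variables is generated by $2^{2^n}$ conditionals, one for each antecedent. For every fixed $\epsilon>0$ and large $n$, we give entrenchment constraints of total length $O(n^2)$ whose inference requires $2^{(1-\epsilon)2^n}$ conditionals in the same variables. Its weakly disjunctive representative requires as many generators. Thus the entrenchments that fail Weak Disjunction, although they add no inference relations, can have doubly exponentially shorter descriptions.

The paper is arranged as follows. Section~\ref{sec:bases} defines the two kinds of description and discusses related work. Section~\ref{sec:witnesses} describes their inferences in terms of worlds. Sections~\ref{sec:to-conditionals} and~\ref{sec:to-entrenchment} prove the top and the bottom half of Table~\ref{table:bounds}, respectively.

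\section{Entrenchment Bases}
\label{sec:bases}

All our languages are classical propositional languages with finitely many variables. We write $\vd$ and $\Cn$ for classical consequence. A relation $\ev$ on a language $\cl$ is {\em preferential\/} if it satisfies system {\bf P}, that is, Supraclassicality, Left Logical Equivalence, Right Weakening, And, Cut, Cautious Monotonicity and Or (see \cite{KLM90}). The following notions are from~\cite{G99}.

\begin{defn}\rm
A {\em partial entrenchment\/} is a transitive relation $\leq$ on $\cl$ such that $\ga\vd\gb$ implies $\ga\leq\gb$, and $\gc\leq\ga$ together with $\gc\leq\gb$ implies $\gc\leq\ga\land\gb$. It is {\em weakly disjunctive\/} if $\ga\lto\gb\leq\neg\ga$ and $\ga\lto\gc\leq\neg\ga$ imply $\ga\lto(\gb\lor\gc)\leq\neg\ga$.

A {\em filter\/} of $\leq$ is a consistent, deductively closed set that is upper-closed under $\leq$. We say that $\ga$ {\em maxiconsistently infers\/} $\gb$ if $\gb\in\Cn(F,\ga)$ for every filter $F$ that is maximal among those omitting $\neg\ga$.
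\end{defn}

We use two results of~\cite{G99}. First, maxiconsistent inference is always preferential. Second, it is a bijection from the weakly disjunctive partial entrenchments onto the preferential relations, and corresponding relations satisfy~(\ref{eq:translation}).

Partial entrenchments and preferential relations are both closed under intersection, so both can be given by generators.

\begin{defn}\rm
An {\em entrenchment base\/} $D$ is a finite set of {\em constraints\/} $\ga\leq\gb$. We write $\leq_D$ for the least partial entrenchment including $D$, and $\ev_D$ for its maxiconsistent inference. A {\em conditional base\/} $K$ is a finite set of conditionals $\ga\ev\gb$, and $\ev_K$ is the least preferential relation including $K$.

A base of either kind over a language $\cl'\supseteq\cl$ {\em expresses\/} a relation $\ev$ on $\cl$ if its inference agrees with $\ev$ on all pairs of sentences of $\cl$. When $\cl'=\cl$ we say that it does so {\em without new variables}.
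\end{defn}

Here is why translating the generators one at a time does not work.

\begin{exmp}\rm
Let $K=\{p_1\ev q_1,\ p_2\ev q_2\}$. By~(\ref{eq:translation}), these conditionals correspond to the constraints $p_i\lto\neg q_i\leq\neg p_i$ for $i=1,2$. Let $D$ consist of those two constraints. Consider the valuations
$$y=p_1\land q_1\land p_2\land\neg q_2,\qquad z=p_1\land\neg q_1\land p_2\land q_2.$$
The theory of $\{y,z\}$ contains neither of the sentences $p_i\lto\neg q_i$, so it is a filter of $\leq_D$. It is maximal, because the theory of $y$ violates the second constraint and the theory of $z$ violates the first. Hence $\top\notev_D p_1\lto q_1$, although $\top\ev_K p_1\lto q_1$.
\end{exmp}

Under either kind of description, an exceptional world has to be accompanied by a normal one. Constraints allow $y$ and $z$ to do this for each other, whereas conditionals require the normal world to come first. Section~\ref{sec:to-conditionals} exploits such circles, and Section~\ref{sec:to-entrenchment} counts the constraints needed to exclude them.

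Filters of a non-connected entrenchment go back to Lindstr\"om and Rabinowicz (\cite{LR91}); see also \cite{G97} and \cite{B02} for further developments. These works are concerned with what can be represented. The comparison of formalisms by size, with and without new variables, is the subject of \cite{GKPS95} and \cite{CDLS00}, where separations typically rest on complexity assumptions. We know of no earlier size bounds between the two kinds of base considered here.

The closest combinatorial work concerns antimatroids. Their duals, convex geometries, correspond to preferential relations on finite sets (\cite{K99},\cite{MP20}). Yoshikawa, Hirai and Makino (\cite{YHM17}) read a set of Horn rules in two ways, as a union-closed family and as the largest antimatroid inside that family. The second reading amounts to a representation of Korte and Lov\'asz by rooted sets. These readings are the supported sets and the admissible sequences of the next section. It is known that rules which define an antimatroid in the second way need not define it in the first (see \cite[Section 2.3]{YHM17}). Our problem differs in two respects. A single constraint or conditional may stand for exponentially many such rules. Moreover, a lower bound on constraints must cover every union-closed family with the right maxiconsistent inference, whether or not it is an antimatroid.

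There is also a parallel with supported and stable models of logic programs. Our $2^m-1$ constraints are Adams' quasi-conjunctions (\cite{A75}), and they play the part of the loop formulas of Lin and Zhao (\cite{LZ04}). Our $m^2+1$ constraints use the familiar device of numbering the stages of a derivation, as in \cite{BD94}. We claim no novelty for the ideas behind these two upper bounds. Theorem~\ref{thm:exact} is an analogue for entrenchment of the theorem of Lifschitz and Razborov (\cite{LR06}) that, under a complexity assumption, logic programs have no short propositional translations in the same variables.

\section{Witnesses for Inference}
\label{sec:witnesses}

Let $W$ be the set of valuations, or {\em worlds}, of $\cl$. We identify a sentence with its set of models, so that worlds and sets of worlds may be used as sentences. We write $\Th(U)$ for the set of sentences true throughout $U$, $U-x$ for $U\setminus\{x\}$, and $[m]$ for $\{1,\ldots,m\}$.

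\begin{defn}\rm
A world {\em needs\/} the constraint $\ga\leq\gb$ if it satisfies $\neg\gb$, and {\em gives\/} it if it satisfies $\neg\ga$. For a base $D$, let $\need(U)$ and $\give(U)$ be the sets of constraints of $D$ needed and given, respectively, by some world of $U$. The set $U$ is {\em supported\/} if $\need(U)\sbs\give(U)$.
\end{defn}

We write $X\Rightarrow Z$ for the constraint $\neg Z\leq\neg X$. It is needed by the worlds of $X$ and given by those of $Z$, so it says that a supported set meeting $X$ must meet $Z$. Unions of supported sets are supported. Hence every set $X$ has a largest supported subset $X^\circ$, possibly empty.

\begin{lem}\label{lem:D-witness}
We have $\ga\notev_D\gb$ if and only if there are a supported set $U$ and a world $x\in U$ such that $x$ satisfies $\ga\land\neg\gb$ and $(U-x)^\circ$ contains no model of $\ga$.
\end{lem}

\begin{pf}
Let $T$ be a non-empty set of worlds. The relation ``$\gc\in\Th(T)$ implies $\delta\in\Th(T)$'' between sentences $\gc$ and $\delta$ is a partial entrenchment. It includes $D$, and therefore $\leq_D$, exactly when $T$ is supported. So the filters of $\leq_D$ are the theories of the non-empty supported sets. It follows that $\ga\notev_D\gb$ iff some set $T$, minimal among the supported sets meeting $\ga$, contains a model $x$ of $\ga\land\neg\gb$.

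Given such $T$ and $x$, take $U=T$. By minimality, $(U-x)^\circ$ does not meet $\ga$. Conversely, given $U$ and $x$, take a minimal supported $T\sbs U$ meeting $\ga$. It is not included in $(U-x)^\circ$, so it contains $x$.
\end{pf}

\begin{defn}\rm
A world {\em verifies\/} $\ga\ev\gb$ if it satisfies $\ga\land\gb$, and {\em falsifies\/} it if it satisfies $\ga\land\neg\gb$. For a base $K$, let $\ver(x)$ and $\fal(x)$ be the sets of conditionals of $K$ that $x$ verifies and falsifies. A finite sequence of worlds, with repetitions allowed, is {\em admissible\/} if every conditional falsified by a term is verified by an earlier term. A world {\em confirms\/} $J\sbs K$ if it verifies a member of $J$ and falsifies none.
\end{defn}

Let $\phi_J$ be the disjunction of the antecedents in $J$, and $\psi_J$ the conjunction of the corresponding material implications. The set of worlds confirming $J$ is $C_J=\phi_J\land\psi_J$. For $\ga\ev\gb$ in $J$ we have $\ga\ev_K\ga\lto\gb$ and $\phi_J\land\neg\ga\vd\ga\lto\gb$. So Or and And yield Adams' quasi-conjunction
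\begin{equation}\label{eq:quasi}
\phi_J\ev_K\psi_J.
\end{equation}
The next lemma is known (\cite{A75},\cite{LM92}). We include the short proof.

\begin{lem}\label{lem:K-witness}
We have $\ga\notev_K\gb$ if and only if there is an admissible sequence whose last term satisfies $\ga\land\neg\gb$ and whose other terms satisfy $\neg\ga$.
\end{lem}

\begin{pf}
An admissible sequence is a linearly ordered preferential model of $K$, since the first term satisfying the antecedent of a conditional cannot falsify it. This gives the right to left direction.

Suppose there is no sequence as in the statement. Take an admissible sequence of models of $\neg\ga$, possibly empty, that verifies as many conditionals as possible. Let $J$ be the set of the remaining conditionals. Any model of $\psi_J$ may be appended to the sequence. Therefore $\ga\land\psi_J\vd\gb$ by our assumption, and $\phi_J\land\psi_J\vd\ga$ by maximality. From~(\ref{eq:quasi}) and $\ga\land\neg\phi_J\vd\psi_J$ we get $\ga\lor\phi_J\ev_K\psi_J$. Hence $\ga\lor\phi_J$ infers both $\ga$ and $\gb$, and Cautious Monotonicity gives $\ga\ev_K\gb$.
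\end{pf}

In Lemma~\ref{lem:D-witness} we may keep only $x$ and one world for each member of $\give(U)$, so that $|U|\leq|D|+1$. Also, $X^\circ$ is computed by repeatedly deleting worlds with an unmet need. Inference from an entrenchment base is therefore in coNP, as is inference from a conditional base (\cite{LM92}). The gaps in Table~\ref{table:bounds} occur in spite of this.

\begin{defn}\rm
Given a preferential relation $\ev$ on $\cl$, a set $B\sbs W$ {\em enables\/} a world $x$ if $\neg B\notev\neg x$.
\end{defn}

Informally, $x$ is among the preferred worlds once $B$ is ruled out. This implies $x\notin B$. By And and Right Weakening, $\ga\ev\gb$ holds iff the set $\neg\ga$ enables no model of $\neg\gb$. So a preferential relation is determined by which sets enable which worlds.

When $\cl'\supseteq\cl$, we write $\pi$ for the restriction of worlds of $\cl'$ to $\cl$. Applying the two lemmas in $\cl'$, with $\ga=\neg B$ and $\gb=\neg x$, we obtain the form in which they will mostly be used.

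\begin{cor}\label{cor:enable}
Let $\ev$ be a preferential relation on $\cl$, $B\sbs W$ and $x\in W\setminus B$.
\begin{enumerate}
\item If $D$ expresses $\ev$, then $B$ enables $x$ iff there are a supported set $U$ and $x'\in U$ with $\pi(x')=x$ and $\pi((U-x')^\circ)\sbs B$.
\item If $K$ expresses $\ev$, then $B$ enables $x$ iff there is an admissible sequence whose last term restricts to $x$ and whose other terms restrict to members of $B$.
\end{enumerate}
\end{cor}

\section{Reducing Partial Entrenchment to Conditionals}
\label{sec:to-conditionals}

We shall build a small base in which a set enables a certain world when it contains enough worlds with the same address. There will be exponentially many addresses, but the base will compare them one coordinate at a time.

Fix integers $r\geq2$, $\ell\geq1$ and $1\leq h<k$, and a language with at least $kr^\ell+\ell+1$ worlds. Choose distinct {\em special\/} worlds $u_0,\ldots,u_\ell$ and {\em ordinary\/} worlds $y_{a,t}$, one for each {\em address\/} $a\in[r]^\ell$ and {\em position\/} $t\in[k]$. Let $Y$ be the set of ordinary worlds. The base $D(r,\ell,k,h)$ consists of the following $1+r\ell+\binom kh$ constraints:
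$$
\begin{array}{lll}
\hbox{(C1)} & \{u_0\}\Rightarrow\{u_\ell\}, & \\[2pt]
\hbox{(C2)} & \{u_i\}\Rightarrow\{u_{i-1}\}\cup\{y_{a,t}\mid a_i\neq b\}, & \hbox{for } i\in[\ell],\ b\in[r],\\[2pt]
\hbox{(C3)} & \{u_0\}\Rightarrow\{y_{a,t}\mid t\notin T\}, & \hbox{for } T\sbs[k],\ |T|=h.
\end{array}
$$
The special worlds support one another in a circle. The world $u_i$ can do without $u_{i-1}$ exactly when two of the addresses present differ at coordinate $i$.

\begin{lem}\label{lem:address}
Under $D(r,\ell,k,h)$, a set $B\sbs Y$ enables $u_0$ if and only if it contains $h+1$ worlds with the same address.
\end{lem}

\begin{pf}
For the right to left direction, let $S\sbs B$ consist of $h+1$ worlds with address $a$. Their positions are distinct, so $U=S\cup\{u_0,\ldots,u_\ell\}$ is supported. By (C2) with $b=a_i$, a supported subset of $U$ that contains $u_i$, where $i\geq1$, also contains $u_{i-1}$. Hence $(U-u_0)^\circ$ contains no special world and is included in $B$.

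For the other direction, let $U$ be supported, with $u_0\in U$ and $(U-u_0)^\circ\sbs B$. Put $S=U\cap Y$. Ordinary worlds need nothing, so $S\sbs(U-u_0)^\circ\sbs B$. By (C3), at least $h+1$ positions occur in $S$. It remains to show that all addresses in $S$ are equal.

Suppose not, and let $i$ be the largest coordinate at which two of them differ. We have $u_\ell\in U$ by (C1). For $j=\ell,\ldots,i+1$ in turn, apply (C2) to $u_j$, with $b$ the common $j$th coordinate. This shows that $u_i,\ldots,u_\ell\in U$. Now $S\cup\{u_i,\ldots,u_\ell\}$ is supported. Indeed, the needs of $u_j$ for $j>i$ are met by $u_{j-1}$. Those of $u_i$ are met by $S$, since for every $b$ some address in $S$ has $i$th coordinate different from $b$. As $i\geq1$, we get $u_i\in(U-u_0)^\circ\sbs Y$, a contradiction.
\end{pf}

\begin{prop}\label{prop:count}
Let $K$ be a conditional base expressing the inference of $D(r,\ell,k,h)$, and put $M=\binom kh^{r^\ell}$. Then $|K|\geq\log_2M$. If $K$ has no new variables, then $|K|\geq M$.
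\end{prop}

\begin{pf}
Let $\mathcal B$ be the family of subsets of $Y$ that have exactly $h$ worlds of each address. It has $M$ members. By Lemma~\ref{lem:address}, no member enables $u_0$, but the union of any two distinct members does.

Suppose first that there are no new variables. Each $y\in Y$ is enabled by $\emptyset$, because $\{y\}$ is supported. By Corollary~\ref{cor:enable}(2), $\fal(y)=\emptyset$. So all sequences of ordinary worlds are admissible, and $B\sbs Y$ enables $u_0$ iff every member of $\fal(u_0)$ is verified in $B$. For each $B\in\mathcal B$ choose a member of $\fal(u_0)$ that is not verified in $B$. Two distinct sets cannot receive the same conditional, since their union enables $u_0$. Hence $|K|\geq M$.

In the general case, say that a sequence is {\em over\/} $B\sbs Y$ if all its terms restrict to members of $B$. Let $I(B)$ be the set of conditionals verified in some admissible sequence over $B$. A concatenation of admissible sequences is admissible, so a single such sequence verifies all of $I(B)$. Thus $B$ enables $u_0$ iff $\fal(x')\sbs I(B)$ for some $x'$ with $\pi(x')=u_0$.

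Suppose that $I(B)=I(B')=I$. We claim that every term $z$ of an admissible sequence over $B\cup B'$ has $\ver(z)\sbs I$. If this holds for the earlier terms, then $\fal(z)\sbs I$. Say $\pi(z)\in B$. Then $z$ can be appended to an admissible sequence over $B$ that verifies $I$, and so $\ver(z)\sbs I$. The claim follows, and $I(B\cup B')=I$. Therefore $B\cup B'$ enables $u_0$ only if $B$ does. This shows that $B\mapsto I(B)$ is injective on $\mathcal B$, so $2^{|K|}\geq M$.
\end{pf}

\begin{thm}\label{thm:double}
In each of the following cases there is an entrenchment base $D$ such that every conditional base expressing $\ev_D$ has at least $N$ members, and at least $2^N$ members if it has no new variables.
\begin{enumerate}
\item For $m\geq6$: $D$ has at most $m$ constraints, and $N=3^{\lfloor m/3\rfloor-1}$.
\item For fixed $\epsilon>0$ and all large $n$: the language has $n$ variables, $D$ has $2n+O(1)$ constraints of length $O(n)$ each, and $N=(1-\epsilon)2^n$.
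\end{enumerate}
\end{thm}

\begin{pf}
For Part~1, take $D(3,\ell,2,1)$ with $\ell=\lfloor m/3\rfloor-1$. It has $3\ell+3\leq m$ constraints, and $M=2^{3^\ell}$.

For Part~2, fix $c\geq2$ with $(c+1)/2^c\leq\epsilon$. Put $r=2$, $\ell=n-c$, $k=2^c-1$ and $h=\lfloor k/2\rfloor$. Let the first $\ell$ variables spell an address and the last $c$ a position in $\{0,\ldots,k\}$. Choose the special worlds among the $2^\ell\geq\ell+1$ worlds of position $0$. A special world is a conjunction of $n$ literals, and the sets of ordinary worlds in (C2) and (C3) are defined by sentences of bounded length. So the constraints have the stated number and length. Finally, $\binom kh\geq2^k/(k+1)=2^{k-c}$, whence
$$\log_2M\geq(2^c-1-c)\,2^{n-c}\geq(1-\epsilon)2^n.$$
In both cases Proposition~\ref{prop:count} applies.
\end{pf}

The same cost is paid on passing to the canonical entrenchment of~\cite{G99}, even if Weak Disjunction may be used in generating it.

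\begin{cor}
Let $D$ and $N$ be as in Theorem~\ref{thm:double}, and let $E$ be a set of constraints in the same language. If the least weakly disjunctive partial entrenchment including $E$ has maxiconsistent inference $\ev_D$, then $|E|\geq2^N$.
\end{cor}

\begin{pf}
By~(\ref{eq:translation}), the bijection between weakly disjunctive partial entrenchments and preferential relations preserves inclusion in both directions. So $\ev_D$ is the least preferential relation containing $\neg\ga\lor\neg\gb\ev\neg\ga$ for each $\ga\leq\gb$ in $E$.
\end{pf}

We turn to the upper bounds, which will not depend on the number of variables. The idea is that a supported set affects other worlds only through the constraints it gives. Fix a base $D$. For $V\sbs D$ and $d\in V$, let
$$Z_{V,d}=\{y\in W\mid d\in\give(y)\sbs V\ \hbox{and}\ \need(y)\sbs V\}.$$
Say that $B$ {\em realizes\/} $V$ if $B$ meets $Z_{V,d}$ for every $d\in V$. This is equivalent to $V=\give(S)$ for some supported $S\sbs B$. For one direction, choose a world in each $B\cap Z_{V,d}$; the other is immediate.

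Call a set $H$ {\em supported over\/} $V$ if $\need(H)\sbs V\cup\give(H)$. Say that $V$ {\em admits\/} $x$ if $x$ belongs to a set $H$ supported over $V$ such that no non-empty subset of $H-x$ is supported over $V$.

\begin{lem}\label{lem:admit}
Let $x\notin B$. Then $B$ enables $x$ under $D$ if and only if $B$ realizes some $V$ that admits $x$.
\end{lem}

\begin{pf}
Let $U$ be supported, with $x\in U$ and $S=(U-x)^\circ\sbs B$. Then $B$ realizes $V=\give(S)$, and $H=U\setminus S$ is supported over $V$. If $H'\sbs H-x$ is supported over $V$, then $H'\cup S$ is a supported subset of $U-x$, so $H'$ is empty. Hence $V$ admits $x$.

Conversely, let $S\sbs B$ be supported, and let $V=\give(S)$ admit $x$ by way of $H$. Then $U=H\cup S$ is supported. The set $(U-x)^\circ\setminus S$ is included in $H-x$ and is supported over $V$, so it is empty. Hence $(U-x)^\circ\sbs B$.
\end{pf}

\begin{thm}\label{thm:upper}
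If $D$ has $m\geq1$ constraints, then $\ev_D$ is expressed by at most $(m+1)^{2^m}$ conditionals without new variables, and by at most $m2^{m-1}+1$ conditionals with $m$ new variables.
\end{thm}

\begin{pf}
For the first bound, let $g$ range over the partial functions on the subsets of $D$ such that $g(V)\in V$ wherever $g$ is defined. There are at most $(m+1)^{2^m}$ of them. Let $Z_g$ be the union of the sets $Z_{V,g(V)}$. Let $X_g$ be the set of worlds $x$ such that every $V$ admitting $x$ lies in the domain of $g$. Let $K$ consist of the conditionals
$$Z_g\lor X_g\ev\neg X_g.$$
The complement of $Z_g\cup X_g$ realizes no $V$ in the domain of $g$. By Lemma~\ref{lem:admit}, it enables no member of $X_g$ under $D$. So $\ev_D$ includes $K$, and hence $\ev_K$.

Conversely, suppose that $x\notin B$ and $B$ does not enable $x$ under $D$. Define $g$ on the sets $V$ not realized by $B$, in such a way that $B\cap Z_{V,g(V)}=\emptyset$. Then $x\in X_g$ by Lemma~\ref{lem:admit}, and $B\cap Z_g=\emptyset$. Thus $x$ falsifies a conditional that no world of $B$ verifies, and $B$ does not enable $x$ under $K$.

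For the second bound, use the new variables to code a subset of $D$. A new world is then a pair $(x,V)$. Put $X_V=W\times\{V\}$, and let $X$ be the set of pairs $(x,V)$ such that $V$ does not admit $x$. Let $K$ consist of $X\ev\bot$ and the $m2^{m-1}$ conditionals
$$Z_{V,d}\lor X_V\ev\neg X_V\qquad(d\in V\sbs D).$$
A sequence is admissible iff, for each term $(x,V)$, the set $V$ admits $x$ and is realized by the restrictions of the earlier terms. Necessity is clear. For sufficiency, apply the condition to the first term lying in $X_V$: the terms before it verify all the conditionals indexed by $V$. By Lemma~\ref{lem:admit}, it follows that if $B$ enables $x$ under $K$, then it does so under $D$.

Conversely, let $B$ enable $x$ under $D$, and take a supported $S\sbs B$ such that $\give(S)$ admits $x$. We build an admissible sequence whose restrictions list $S$. Suppose that a proper subset $T$ of $S$ has been listed. Take a minimal supported $U\sbs S$ not included in $T$, and $y\in U\setminus T$. Then $(U-y)^\circ\sbs T$, so $T$ enables $y$ under $D$. Hence $T$ realizes some $V$ admitting $y$, and we append $(y,V)$. When $S$ is exhausted we append $(x,\give(S))$. This shows that $B$ enables $x$ under $K$.
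\end{pf}

Theorems~\ref{thm:double} and~\ref{thm:upper} give the orders $2^{2^{\Theta(m)}}$ and $2^{\Theta(m)}$. They do not determine the base of the exponential in $m$, which lies between $3^{1/3}$ and $2$.

\section{Reducing Conditionals to Partial Entrenchment}
\label{sec:to-entrenchment}

In this direction the task is to exclude circular support. We can forbid it separately for each set of conditionals, or we can use new variables to record the order in which worlds appear.

\begin{prop}\label{prop:upper}
If $K$ has $m\geq1$ conditionals, then $\ev_K$ is expressed by at most $2^m-1$ constraints without new variables, and by at most $m^2+1$ constraints with $\lceil\log_2(m+1)\rceil$ new variables.
\end{prop}

\begin{pf}
For the first bound, let $D$ consist of $\phi_J\Rightarrow C_J$ for all non-empty $J\sbs K$. We claim that the supported sets are the sets of terms of admissible sequences. In an admissible sequence, the first model of $\phi_J$, if any, confirms $J$. So its terms form a supported set. Conversely, let $U$ be supported. Take an admissible sequence in $U$ with as many distinct terms as possible, and let $J$ be the set of conditionals it does not verify. A world of $U$ left out must falsify a member of $J$. But then $U$ contains a world confirming $J$. That world is not yet a term and can be appended, a contradiction.

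Let $x\notin B$. If an admissible sequence ends in $x$ and has its other terms in $B$, then its set of terms shows that $B$ enables $x$ under $D$. Conversely, let $U$ be supported, with $x\in U$ and $(U-x)^\circ\sbs B$. List $U$ admissibly and stop at the first occurrence of $x$. The earlier terms form a supported subset of $U-x$, so they lie in $B$. Hence $B$ enables $x$ under $K$.

For the second bound, map the valuations of the new variables onto $\{0,\ldots,m\}$, and call the resulting number the {\em rank\/} of a world. For each conditional of $K$ and each $t\in[m]$, take the constraint $X\Rightarrow Z$, where $X$ is the set of worlds of rank $t$ falsifying it and $Z$ is the set of worlds of smaller rank verifying it. Add $X_0\Rightarrow\emptyset$, where $X_0$ is the set of worlds of rank $0$ falsifying some conditional.

If $B$ enables $x$ under $K$, take a shortest admissible sequence showing this. Every term but the last verifies a conditional not verified before, so there are at most $m+1$ terms. Giving them the ranks $0,1,\ldots$ produces a supported set as in Corollary~\ref{cor:enable}(1). Conversely, let $U$ and $x'$ be as in that corollary. The members of $U$ of smaller rank than $x'$ form a supported set, so they restrict to members of $B$. Listed in order of rank and followed by $x'$, they restrict to an admissible sequence.
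\end{pf}

One base shows that the first bound is exact and the second has the right order. Let
$$K_m=\{p_i\ev q_i\mid i\in[m]\},$$
where the $2m$ variables are distinct, and let $\cl$ be any finite language containing them. We identify $K_m$ with $[m]$. For every two disjoint subsets of $[m]$, some world verifies exactly the first and falsifies exactly the second. A world of a larger language verifies, falsifies and confirms what its restriction does.

Since the representing entrenchment may be chosen freely, we first isolate what all choices have in common.

\begin{lem}\label{lem:forced}
Let $D$ express $\ev_{K_m}$, with or without new variables.
\begin{enumerate}
\item A supported set that contains a world falsifying a member of $J\sbs[m]$ contains a world confirming $J$.
\item If $B$ is minimal among the sets enabling some world $x$, then $B=\pi(S)$ for a supported set $S$.
\end{enumerate}
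\end{lem}

\begin{pf}
For Part~1, take a minimal supported subset $T$ meeting $\phi_J$, and a model $x\in T$ of $\phi_J$. Then $(T-x)^\circ$ does not meet $\phi_J$. We have $\phi_J\ev_D\psi_J$ by~(\ref{eq:quasi}), so $x$ satisfies $\psi_J$ by Lemma~\ref{lem:D-witness}.

For Part~2, take $U$ and $x'$ as in Corollary~\ref{cor:enable}(1), and put $S=(U-x')^\circ$. The same $U$ and $x'$ show that the subset $\pi(S)$ of $B$ enables $x$. Hence $\pi(S)=B$.
\end{pf}

\begin{thm}\label{thm:exact}
Every entrenchment base expressing $\ev_{K_m}$ without new variables has at least $2^m-1$ constraints.
\end{thm}

\begin{pf}
Let $D$ be such a base. For $i\in[m]$ fix a world $e_i$ with $\ver(e_i)=\{i\}$ and $\fal(e_i)=\emptyset$. We first show that, whenever $\ver(y)\neq\emptyset$, the set
$$E_y=\{y\}\cup\{e_i\mid i\in\fal(y)\}$$
is supported. Choose $j\in\ver(y)$ and a world $z$ with $\fal(z)=\{j\}$ and $\ver(z)=\emptyset$. Then $E_y$ enables $z$. No proper subset does, since only $y$ verifies $j$, and $y$ can be listed only after all the other members of $E_y$. So Lemma~\ref{lem:forced}(2) applies.

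Next, let $J$ and $J'$ be distinct non-empty subsets of $[m]$, and put $C=C_J\cap C_{J'}$. We claim that $W\setminus C$ is supported. By symmetry, assume that there is $j\in J\setminus J'$. Take a world $w$ with $\fal(w)=\{j\}$ and $\ver(w)=J'$, and let
$$B=\{e_i\mid i\notin J'\}\cup\{w\}.$$
The set $B$ is disjoint from $C$, as $w$ does not confirm $J$ and the other members do not confirm $J'$. It is supported, being the union of the sets $E_y$ for $y\in B$. Listed with $w$ last, it is admissible and verifies all of $[m]$. So it enables every world outside it.

It is now enough to put each $x\notin B\cup C$ in a supported set disjoint from $C$. There is a supported $U$ with $x\in U$ and $S=(U-x)^\circ\sbs B$. Shrinking $U$ can only shrink $S$, so we may take $U$ minimal among the supported sets containing $x$. Suppose that $y\in U\cap C$. Then $y\neq x$ and $y\notin S$. By minimality, $(U-y)^\circ$ omits $x$, and so it is included in $S$. Therefore $S$ enables $y$. By Corollary~\ref{cor:enable}(2), each $i\in\fal(y)$ is verified by a member of $S$. Since $y$ confirms $J'$, we have $i\notin J'$, and this member must be $e_i$. Thus $E_y$ is a supported subset of $U-x$. This gives $y\in S$, a contradiction, and proves the claim.

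Finally, for non-empty $J$, the set $W\setminus C_J$ contains a world falsifying all conditionals and no world confirming $J$. By Lemma~\ref{lem:forced}(1), it needs some constraint $d_J$ that it does not give. If $d_J=d_{J'}$ with $J\neq J'$, then this constraint is needed but not given by
$$(W\setminus C_J)\cup(W\setminus C_{J'})=W\setminus(C_J\cap C_{J'}),$$
contrary to the claim. So the $2^m-1$ constraints $d_J$ are distinct.
\end{pf}

With new variables, one constraint may exclude circular support for many sets $J$ at once. We shall see that it can do so only by committing itself to part of the order in which the conditionals are verified. By choosing that order step by step, we can make many constraints useless at each step.

\begin{thm}\label{thm:quadratic}
Every entrenchment base expressing $\ev_{K_m}$, with any number of new variables, has at least $m(m-1)/6$ constraints.
\end{thm}

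\begin{pf}
Let $D$ be such a base. For each permutation $\sigma=\sigma_1\cdots\sigma_m$ of $[m]$, choose worlds $w_1,\ldots,w_m$ of $\cl$ with
$$\ver(w_t)=\{\sigma_t\},\qquad\fal(w_t)=\{\sigma_1,\ldots,\sigma_{t-1}\}.$$
They form a minimal set enabling a world that falsifies all conditionals. By Lemma~\ref{lem:forced}(2), there is a supported set $S_\sigma$ with $\pi(S_\sigma)=\{w_1,\ldots,w_m\}$.

For a sequence $\tau$ of distinct indices, let $U_\tau$ be the union of the sets $S_\sigma$ such that $\sigma$ begins with $\tau$, and let $G_\tau=\give(U_\tau)$. The set $U_\tau$ is supported, and each of its worlds verifies exactly one conditional. We prove by induction on the number $s$ of indices omitted by $\tau$ that
\begin{equation}\label{eq:induction}
(s+1)\,|G_\tau|\geq\binom{s+1}{3}.
\end{equation}
This is trivial for $s\leq1$, so let $s\geq2$.

Let $J$ be a pair of omitted indices, and remove from $U_\tau$ the worlds confirming $J$. What remains contains a world falsifying a member of $J$, for in each $S_\sigma$ a world verifying the later member of $J$ falsifies the earlier one. By Lemma~\ref{lem:forced}(1), the remainder needs some constraint $d_J$ that it does not give. Since $U_\tau$ is supported, $d_J\in G_\tau$. Moreover, every world of $U_\tau$ that gives $d_J$ confirms $J$.

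Call the pair $J$ {\em shared\/} if $d_J=d_{J'}$ for some other pair $J'$ of omitted indices. At most $|G_\tau|$ pairs are not shared. Let $J$ be shared and put $d=d_J$. A world of $U_\tau$ giving $d$ verifies a single index, and this index belongs to every pair $J'$ with $d_{J'}=d$. There are at least two such pairs, so the index is their unique common element $j$. In particular, $j$ depends only on $d$. Write $J=\{i,j\}$, and call $i$ the {\em leaf\/} of $J$.

Every world of $U_\tau$ giving $d$ verifies $j$ and does not falsify $i$. But in the subset $U_{\tau i}$ of $U_\tau$, every world verifying $j$ falsifies $i$. Hence
$$d_J\in G_\tau\setminus G_{\tau i}.$$
Distinct shared pairs with the same leaf have distinct constraints, because the constraint determines the other element of the pair. Also, one of the $s$ omitted indices $i$ is the leaf of at least $\left(\binom s2-|G_\tau|\right)/s$ shared pairs. Since $G_{\tau i}\sbs G_\tau$, this $i$ satisfies
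$$s\,(|G_\tau|-|G_{\tau i}|)\geq\binom s2-|G_\tau|.$$
Rearranging and using the induction hypothesis, we get
$$(s+1)\,|G_\tau|\geq s\,|G_{\tau i}|+\binom s2\geq\binom s3+\binom s2=\binom{s+1}{3}.$$
This proves~(\ref{eq:induction}). For the empty sequence it gives $|D|\geq\binom{m+1}{3}/(m+1)=m(m-1)/6$.
\end{pf}

Combining the last two theorems with Proposition~\ref{prop:upper} completes Table~\ref{table:bounds}.

\begin{cor}
For $m\geq1$, the least number of entrenchment constraints that suffices to express the inference of every base of $m$ conditionals is $2^m-1$ without new variables, and $\Theta(m^2)$ with them.
\end{cor}

\end{document}
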